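# Convergence of Coordinate Descent for Causal Gaussian Networks: A Smallest Counterexample and an Almost Sure Theorem

Claude

*Autonomous unpublished manuscript*

Fu and Zhou (2013) estimate a causal Gaussian network by blockwise coordinate descent on an $L_1$-penalized likelihood, and they conjecture that the algorithm converges under suitable conditions. We study how far this conjecture holds, assuming exact arithmetic and nonsingular sample correlation matrices. We construct a dataset with four nodes on which the algorithm, started from the empty graph, reverses an edge in every sweep after the first and never converges. With at most three nodes it always converges. For any number of nodes, we prove that failure is confined to a null set. For every dataset and almost every choice of penalty weights, the graph stabilizes in finite time and the coefficients converge geometrically, from every starting point. The same holds for every fixed choice of weights and almost every dataset, provided that each node has interventional data and enough rows in which it is not the target.

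KEY WORDS: Acyclicity constraint; Adaptive lasso; Cycling; Generic convergence; Structure learning.

## 1. INTRODUCTION

Penalized likelihood is a common way to learn a directed acyclic graph (DAG) from data. When the ordering of the variables is unknown, the likelihood must be optimized over a nonconvex set. Fu and Zhou (2013) proposed a coordinate descent (CD) algorithm for this task. It visits each pair of nodes in turn and chooses the best of three options: no edge, an edge in one direction, or an edge in the other. The same design was later used with concave penalties (Aragam and Zhou 2015) and with discrete data (Gu, Fu, and Zhou 2019). Fu and Zhou (2013, sec. 3.3) reported no failure of convergence in their experiments and conjectured convergence under conditions that they left unspecified.

The general theory does not decide this question. Powell (1973) showed that exact cyclic minimization can cycle on specially designed functions. Tseng (2001) gave positive results when the nonsmooth part of the objective separates across blocks, but acyclicity couples the blocks. The theory of Attouch, Bolte, and Svaiter (2013) allows nonconvex constraints, but requires each step to lower the objective in proportion to its squared length. An edge reversal can be a long step with almost no decrease.

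The closest result that we know is due to Xu et al. (2024). They prove convergence of a different CD method, for an $L_0$-penalized likelihood of observational data. Their method updates single coordinates and inserts extra stabilizing steps, and they leave its rate open.

In this article, we analyze the iteration of Fu and Zhou without modification. We first show that it can fail to converge, with unit weights or with their first-stage adaptive weights. The example has four nodes, which is the minimum. We then give explicit conditions for convergence and show that they hold outside a null set. These conditions involve no sparsity, signal strength, or restriction on the starting point. They also allow block subproblems to have tied minimizers. The main step is to show that a sweep sustained by ties imposes one more equation than it has unknowns.

Section 2 describes the algorithm. Section 3 presents the counterexample, and Section 4 gives the convergence theory. Section 5 discusses what remains open. Proofs are collected in the Appendix.

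## 2. PROBLEM FORMULATION

### 2.1 Penalized Likelihood

The data matrix has $p$ columns and is divided into groups of rows $\mathbf X^1,\dots,\mathbf X^p$. The $n_j$ rows of $\mathbf X^j$ are collected under intervention on node $j$. The other $n_{-j}$ rows are used to fit the parents of $j$, after their columns are centered and scaled to unit norm. Let $\mathbf R^{(j)}$ be the correlation matrix of those rows. We assume throughout that every $\mathbf R^{(j)}$ is positive definite.

Let $\mathbf B=(\beta_{ij})$ be the coefficient matrix, whose graph contains $i\to j$ when $\beta_{ij}\ne0$. Write $\boldsymbol\beta_j=(\beta_{ij})_{i\neq j}$ for its $j$th column. For a given node $j$, put $\mathbf c=\mathbf R^{(j)}_{[-j,j]}$, $\mathbf G=\mathbf R^{(j)}_{[-j,-j]}$, and

$$
S_j(\boldsymbol\beta)=1-2\mathbf c^T\boldsymbol\beta+\boldsymbol\beta^T\mathbf G\boldsymbol\beta,\qquad m_i(\boldsymbol\beta)=c_i-(\mathbf G\boldsymbol\beta)_i .
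$$

Given $\lambda>0$ and weights $w_{ij}>0$, the objective is

$$
V(\mathbf B)=\sum_{j=1}^p n_{-j}\Big\{\tfrac12\log S_j(\boldsymbol\beta_j)+\sum_{i\ne j}\theta_{ij}|\beta_{ij}|\Big\},\qquad \theta_{ij}=\frac{\lambda w_{ij}}{n_{-j}}, \tag{1}
$$

and the graph of $\mathbf B$ must be acyclic. We drop the index $j$ when discussing one column. The first-stage weights of Fu and Zhou are

$$
w_{ij}=\min\big(|\hat\beta_{ij}|^{-\gamma},M^\gamma\big), \tag{2}
$$

where we take $\hat{\boldsymbol\beta}_j=\mathbf G^{-1}\mathbf c$, the ordinary least squares (OLS) estimate from the standardized data.

*Definition 1.* Coordinate $i$ is *balanced* at $\boldsymbol\beta$ if $\beta_i\neq0$ and the corresponding partial derivative of $V$ vanishes, that is,

$$
m_i(\boldsymbol\beta)=\theta_i\operatorname{sgn}(\beta_i)\,S(\boldsymbol\beta). \tag{3}
$$

A column is *stationary* if all its nonzero coordinates are balanced.

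### 2.2 Block Updates

As a function of one coefficient $x$, the objective is, up to a positive factor and an additive constant,

$$
g(x)=\tfrac12\log\{(x-\xi)^2+a\}+\theta|x|,\qquad a>0.
$$

Here $\xi$ and $a+\xi^2$ are the values of $m_i$ and $S$ at $x=0$. The following facts are essentially Proposition 1 of Fu and Zhou (2013).

*Lemma 1.* (i) The function $g$ has at most one nonzero global minimizer $x^*$. If it exists, then $g''(x^*)>0$ and

$$
|x^*|=|\xi|-\frac{1-\sqrt{1-4\theta^2a}}{2\theta}. \tag{4}
$$

(ii) If $\xi^2<a$, the global minimizer is unique. It is zero if $|\xi|\le\theta(a+\xi^2)$, and any nonzero root of $g'$ equals it.

A *block* is a pair $(\beta_{ij},\beta_{ji})$ with $i<j$. A *step* of the CD algorithm minimizes $V$ exactly over one block, subject to acyclicity. The rules of Fu and Zhou resolve ties by preferring no edge, then $i\to j$, then $j\to i$. A *sweep* visits all $K=p(p-1)/2$ blocks in a fixed order.

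We write $\mathbf B^t$ for the estimate after $t$ steps from an acyclic $\mathbf B^0$, and study this infinite sequence in exact arithmetic. In practice the algorithm is stopped when the change over a sweep falls below a tolerance, or at an iteration limit.

## 3. A NONCONVERGENT EXAMPLE

### 3.1 Construction

Consider the correlation matrix

$$
\mathbf R=\begin{pmatrix}1&\rho&c&c\\ \rho&1&c&c\\ c&c&1&r\\ c&c&r&1\end{pmatrix},
$$

with smallest eigenvalue greater than $2/7$. Choose $5\times4$ matrices with centered columns such that

$$
(\mathbf X^k)^T\mathbf X^k=\begin{cases}(7\mathbf R-2\mathbf I)/15,&k=1,2,\\ (\mathbf R+4\mathbf I)/15,&k=3,4.\end{cases} \tag{5}
$$

This is possible because centered vectors in $\mathbb R^5$ form a four-dimensional space. The data used for each node are then already standardized, and

$$
\mathbf R^{(1)}=\mathbf R^{(2)}=(3\mathbf R+2\mathbf I)/5,\qquad \mathbf R^{(3)}=\mathbf R^{(4)}=\mathbf R .
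$$

For unit weights we use $\rho=r=2/3$, with $c$ near $1/2$ and $\lambda$ near $15/2$.

Nodes 1 and 2 become parents of both 3 and 4. We tune the parameters so that the optimal coefficients of these four edges do not depend on the direction of the edge between 3 and 4. That edge is then awarded to the node whose other coefficients are closer to their optimum. Receiving the edge slows the convergence of those coefficients, so the other node overtakes it and takes the edge back.

*Theorem 1.* Let $p=4$ and $n_1=\dots=n_4=5$. Let $\mathbf B^0=\mathbf 0$, and visit the blocks in lexicographic order. Use either unit weights or the weights (2) with any $\gamma>0$ and $M>4$. There exist data of the form (5) and $\lambda>0$ such that the estimated graph contains $3\to4$ after every odd sweep and $4\to3$ after every even sweep. The coefficient of this edge stays above a positive constant, which can be taken to be $0.3$ for unit weights.

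Thus neither the coefficients nor the graph converge, and a sufficiently small stopping tolerance is never met.

*Remark 1.* The first choice between $3\to4$ and $4\to3$ is a tie, and its two resolutions give mirror images of one trajectory. All later choices between them are strict. By continuity, for each $N$, every dataset in some neighborhood of the example produces at least $N$ consecutive reversals. Hence no uniform bound on the number of sweeps holds, even after a null set of data is removed.

### 3.2 Minimality

*Theorem 2.* If $p\le3$, then $\mathbf B^t$ converges for all data with positive definite $\mathbf R^{(j)}$, all weights, all $\lambda>0$, every block order, and every acyclic starting point.

## 4. CONVERGENCE PROPERTIES

In the example, a column gains or loses a parent while its other coefficients remain balanced. The next definition describes the general form of this obstruction.

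*Definition 2 (Switching chain).* Vectors $\boldsymbol\beta^0,\dots,\boldsymbol\beta^L$, with $L\geq1$, form a switching chain for a node if:

1. $\boldsymbol\beta^{s-1}$ and $\boldsymbol\beta^s$ differ in a single coordinate $l_s$, which is zero in one of them and balanced in the other, and $l_1,\dots,l_L$ are distinct;
2. every coordinate that is nonzero throughout is balanced at some $\boldsymbol\beta^s$;
3. some coordinate $k$ that is nonzero throughout is balanced at both $\boldsymbol\beta^0$ and $\boldsymbol\beta^L$.

For an edge $i\to j$, consider $g$ when all other entries of column $j$ are zero. Define the *gain* $\Gamma_{ij}=n_{-j}\{g(0)-\min g\}$. Call the edge *viable* if this $g$ has a nonzero global minimizer. Our conditions are:

- **(C1)** No node has a switching chain.
- **(C2)** Every viable edge satisfies $\Gamma_{ij}>0$ and $\Gamma_{ij}\ne\Gamma_{ji}$.
- **(C3)** At every stationary column, with support $A$, the Hessian of $\log S$ in the coordinates $A$ is nonsingular, and $|m_i|\ne\theta_iS$ for $i\notin A$.

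These conditions depend on the data and the penalty, and not on the trajectory.

*Theorem 3.* Assume (C1)–(C3). For every block order and every acyclic $\mathbf B^0$, there are $\mathbf B^*$, $C<\infty$, and $\omega\in(0,1)$ such that $\|\mathbf B^t-\mathbf B^*\|\le C\omega^t$. The graph of $\mathbf B^t$ equals that of $\mathbf B^*$ for all large $t$. No change of a single block of $\mathbf B^*$ that preserves acyclicity lowers $V$.

*Theorem 4.* Fix $p\geq3$ and $\lambda>0$. Conditions (C1)–(C3) hold:

(a) for every dataset with positive definite $\mathbf R^{(j)}$ and Lebesgue almost every weight matrix.

If $n_j\ge1$ and $n_{-j}\ge p+1$ for all $j$, they also hold:

(b) for every fixed weight matrix and Lebesgue almost every dataset;

(c) for the weights (2), with any $M>0$ and irrational $\gamma>0$, and Lebesgue almost every dataset.

*Remark 2.* In (b) and (c), convergence holds with probability one whenever the data have a joint density. The Gaussian model need not be correct. The exceptional set does not depend on $\mathbf B^0$, so warm starts along a fixed grid of values of $\lambda$ are covered.

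*Remark 3.* Suppose that the weights and the grid are chosen from the data in any way. By (a), multiplying the weights by independent positive random factors with densities, however close to one, gives convergence with probability one. Infinite weights, which forbid some edges, do not affect the proofs of Theorems 3 and 4(a).

## 5. DISCUSSION

The conjecture of Fu and Zhou holds under conditions that fail only on a null set, and it cannot be made unconditional once there are four nodes. This is consistent with the absence of failures in their experiments.

Three questions remain. First, Theorem 4 does not cover unperturbed OLS weights with rational $\gamma$, or unperturbed second-stage weights. Second, the limit in Theorem 3 is a blockwise minimizer, and we have not shown that it is a joint local minimizer. Third, for purely observational data with symmetric weights we have $\Gamma_{ij}=\Gamma_{ji}$ identically, so that case needs a different argument.

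## APPENDIX: PROOFS

*Proof of Lemma 1.* By symmetry, take $\xi\ge0$. All minimizers of $g$ and all roots of $g'$ lie in $[0,\xi]$. For $x>0$,

$$
g'(x)=\frac{\theta\{(x-\xi)^2+a\}+(x-\xi)}{(x-\xi)^2+a}.
$$

At a positive minimizer, the convex quadratic in the numerator changes sign from negative to positive. The minimizer is therefore its larger root, and this root is simple. This proves (i). If $\xi^2<a$, then $g$ is strictly convex on $[0,\xi]$, which gives (ii). □

*Proof of Theorem 1.* We treat unit weights as the case $\gamma=0$.

*Step 1: Base parameters.* Write column 3 or 4 as $(x_1,x_2,z)$, where $x_1,x_2$ are the coefficients of nodes 1 and 2. Both columns have the objective

$$
F=\tfrac12\log S+\theta(|x_1|+|x_2|)+\theta'|z|,
$$

$$
S=1-2c(x_1+x_2)-2rz+x_1^2+x_2^2+2\rho x_1x_2+2cz(x_1+x_2)+z^2 .
$$

The ratio of the OLS value of $z$ to that of $x_1$ or $x_2$ is

$$
\kappa=\frac{(1+\rho)r-2c^2}{c(1-r)} .
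$$

When the truncation in (2) is inactive, $\theta=\theta'\kappa^\gamma$, and $\theta'$ can be set freely through $\lambda$. We choose base parameters with $2c=\kappa^\gamma$, and put $b=2r-1$, $\theta=c$, and $\theta'=1/2$.

*Unit weights.* Take $\rho=r=2/3$ and $c=1/2$. Then $b=1/3$, and the smallest eigenvalue of $\mathbf R$ is $1/3$.

*Adaptive weights.* For small $\tau>0$, take

$$
b=(\tau^3/2)^{1/2},\qquad r=(1+b)/2,\qquad \rho=2c^2+\tau(1-2c^2).
$$

At $\tau=b=0$, the equation for $c$ is $2c=\{(1-2c^2)/c\}^\gamma$, which has the simple root $1/2$. Hence there is a solution $c=1/2+O(\tau)$. All correlations in $\mathbf R$, and its smallest eigenvalue, are near $1/2$. The OLS coefficients are near $1/4>1/M$ for nodes 3 and 4, and near $3/16$ for nodes 1 and 2. We fix $\tau$ small enough for these statements and for Step 4.

In both cases, edges into nodes 1 and 2 have penalty $\theta_{ij}\geq1/2$ and correlation at most $2/5$. By Lemma 1(ii), columns 1 and 2 remain zero forever, and this persists under small changes of the parameters. Each sweep therefore updates $x_1$ and then $x_2$ in both remaining columns. It then orients the edge between 3 and 4, with both directions feasible.

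*Step 2: A common stationary point.* Keep $\rho$ and $r$ fixed. For small $\delta>0$, adjust $(c,b,\theta,\theta')$ to solve

$$
\begin{aligned}
c-(1+\rho)\delta&=\theta S(\delta,\delta,0),\\
c-(1+\rho)\delta-cb&=\theta S(\delta,\delta,b),\\
r-2c\delta-b&=\theta'S(\delta,\delta,b),\\
\theta&=\theta'\kappa^\gamma .
\end{aligned}\tag{A.1}
$$

The base parameters solve this system at $\delta=0$, where $S(0,0,b)=1-b$.

The Jacobian there is nonsingular. Indeed, the first linearized equation gives $d\theta=dc$. The second then gives $cb\,db=0$, and the third gives $d\theta'=0$. The fourth gives $dc=0$, because $\kappa$ decreases in $c$. Thus (A.1) has a smooth solution within $O(\delta)$ of the base parameters.

We use this solution to define the data and $\lambda$. If $b_\delta$ denotes the adjusted value of $b$, then both $(\delta,\delta,0)$ and $(\delta,\delta,b_\delta)$ are stationary. From now on, $c$ and $b$ denote base values.

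*Step 3: One sweep.* Near these two points, the ratio $\xi^2/(a+\xi^2)$ in each coordinate problem is near $c^2$, $c^2(1-b)$, or $r^2$. All three are below $1/2$. By Lemma 1(ii), the local solutions of (3) with positive sign are the actual updates whenever they are positive.

The Hessian of $\frac12\log S$ is $\mathbf G/S-2\mathbf m\mathbf m^T/S^2$. At $\delta=0$, its values in $(x_1,x_2)$ at the first point and in $(x_1,x_2,z)$ at the second are

$$
\begin{pmatrix}1-2c^2&\rho-2c^2\\ \rho-2c^2&1-2c^2\end{pmatrix},\qquad
\frac1{1-b}\begin{pmatrix}H&H-1+\rho&cb\\ H-1+\rho&H&cb\\ cb&cb&r\end{pmatrix}, \tag{A.2}
$$

where $H=1-2c^2(1-b)$. The diagonal entries are positive, so the local solutions are smooth in the other coordinates and in $\delta$.

Let $\mathbf e=(x_1-\delta,x_2-\delta)$ be the error of a column when block $\{3,4\}$ is visited. Its error at the next visit is $\Phi_1(\mathbf e)$ if the column receives the edge, and $\Phi_0(\mathbf e)$ otherwise. Both maps fix $\mathbf 0$, by (A.1). By (A.2), their derivatives at $\mathbf 0$ are $T_1+O(\delta)$ and $T_0+O(\delta)$, where

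$$
T_0\mathbf e=(-h_0e_2,\;h_0^2e_2),
$$

$$
(T_1\mathbf e)_1=-h_1e_2+k(e_1+e_2),\qquad (T_1\mathbf e)_2=-h_1(T_1\mathbf e)_1+k(e_1+e_2),
$$

$$
h_0=\frac{\rho-2c^2}{1-2c^2},\qquad h_1=1-\frac{1-\rho}{H},\qquad k=\frac{c^2b^2}{rH}.
$$

The edge goes to the column with the larger value of

$$
D(\mathbf e)=F(x_1,x_2,0)-\min_zF(x_1,x_2,z),
$$

which is positive near $\mathbf e=\mathbf 0$. Stationarity of both points gives $\nabla D(\mathbf 0)=\mathbf 0$. Taking a Schur complement in (A.2) shows that, for $\mathbf e=O(\delta)$,

$$
D(\mathbf e)=D(\mathbf 0)-\frac{b}{2(1-b)}\big\{q(\mathbf e)+O(\delta)\|\mathbf e\|^2\big\}, \tag{A.3}
$$

$$
q(\mathbf e)=e_1^2+2\rho e_1e_2+e_2^2-\frac{c^2b}{r}(e_1+e_2)^2 .
$$

*Step 4: Three inequalities.* Put $\mathbf u=(1,-h_0)$, $\mathbf v=T_1\mathbf u$, and $\mu=-h_0v_2$. Then $T_0\mathbf u=h_0^2\mathbf u$ and $T_0\mathbf v=\mu\mathbf u$. We claim that

$$
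0<\mu<1,\qquad q(\mathbf v)>h_0^4\,q(\mathbf u),\qquad h_0^4\,q(\mathbf v)>\mu^2q(\mathbf u). \tag{A.4}
$$

For unit weights, $h_0=1/3$, $h_1=1/2$, and $k=1/16$. Hence $\mathbf v=(5/24,-1/16)$, $\mu=1/48$, $q(\mathbf u)=11/18$, and $q(\mathbf v)=503/18432$. The ratio $q(\mathbf v)/q(\mathbf u)=503/11264$ exceeds both $h_0^4=1/81$ and $\mu^2/h_0^4=9/256$.

For adaptive weights, $h_0=\tau$, $h_1=\tau+b+O(\tau^{5/2})$, and $k=\tau^3/2+O(\tau^4)$. Hence

$$
v_1=\tau^2+\tau b+O(\tau^3),\qquad v_2=-\tau^3/2+O(\tau^{7/2}).
$$

It follows that $\mu\sim\tau^4/2$, $q(\mathbf u)=1+O(\tau)$, and $q(\mathbf v)=\tau^4\{1+\sqrt{2\tau}+O(\tau)\}$. Thus (A.4) holds for small $\tau$.

In both cases $0<h_0\le1/3$ and $\|\mathbf v\|_\infty\le1$.

*Step 5: Alternation.* We compute the errors under the schedule claimed in the theorem, and then check that the algorithm follows it.

The map $\Phi_0$ depends only on $e_2$. Its image is a smooth curve through $\mathbf 0$, which we parameterize by its first coordinate $s$. For $s=O(\delta)$, the point with parameter $s$ is $s\{\mathbf u+O(\delta)\}$. On this curve, $\Phi_0\circ\Phi_1$ acts as

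$$
s\mapsto\mu_\delta s\{1+O(s)\},\qquad \mu_\delta=\mu+O(\delta).
$$

The iterates decay geometrically, so the relative errors are summable. The $N$th iterate is therefore $\mu_\delta^Ns\{1+O(s)\}$, uniformly in $N$.

Both columns start with $\mathbf e=(-\delta,-\delta)$ and $z=0$. After the first sweep, both lie on the curve at $s=h_0\delta\{1+O(\delta)\}$, and the tie rule selects $3\to4$. Put $\sigma_N=h_0\delta\mu_\delta^N>0$. Uniformly in $N\ge0$, the later errors are as follows.

| Sweep | Column 4 | Column 3 |
|---|---|---|
| $2N+2$ | $\sigma_N\{\mathbf v+O(\delta)\}$ | $\sigma_N\{h_0^2\mathbf u+O(\delta)\}$ |
| $2N+3$ | $\sigma_N\{\mu\mathbf u+O(\delta)\}$ | $\sigma_N\{h_0^2\mathbf v+O(\delta)\}$ |

For small $\delta$, every updated coordinate $x_i$ is within $\delta/2$ of $\delta$, and every candidate value of $z$ is $b+O(\delta)$. All are positive, as Step 3 requires.

By (A.3) and (A.4), column 3 has the strictly larger $D$ in sweep $2N+2$, and column 4 has the strictly larger $D$ in sweep $2N+3$. One sufficiently small $\delta$ works for all $N$. By induction, the algorithm follows the schedule. □

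The remaining proofs use limits of shifted trajectories. Each $S_j$ is bounded away from zero, so $V$ is coercive. Hence $\mathbf B^t$ is bounded and $V(\mathbf B^t)$ decreases to a limit $V^*$.

By a diagonal argument, any sequence of times tending to infinity has a subsequence $t_n$, constant modulo $K$, such that $\mathbf B^{t_n+u}\to\mathbf C^u$ for every integer $u$. We call $(\mathbf C^u)$ a *limit trajectory*. Each $\mathbf C^u$ is acyclic and satisfies $V(\mathbf C^u)=V^*$.

*Lemma 2.* (i) Consider the block visited at step $u$ of a limit trajectory. Any nonzero entry of this block, in $\mathbf C^{u-1}$ or in $\mathbf C^u$, globally minimizes its coordinate problem and is therefore balanced. An entry that changes at this step is zero before or after it.

(ii) Each node has finitely many stationary columns.

*Proof of Lemma 2.* A nonzero entry of the block in $\mathbf C^u$ is a limit of global minimizers, so it is a global minimizer.

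Now suppose that $\beta_{ij}\neq0$ in $\mathbf C^{u-1}$. For large $n$, the edge $i\to j$ is present before step $t_n+u$, so every block value $(x,0)$ is feasible at that step. Passing to the limit, replacing this entry of $\mathbf C^{u-1}$ by any $x$ gives an objective of at least $V^*=V(\mathbf C^{u-1})$. The coordinate problem is the same before and after the step, so the last assertion of (i) follows from Lemma 1(i).

For (ii), fix a nonempty support $A$ and its signs, and put $\mathbf d=(\theta_i\operatorname{sgn}\beta_i)_{i\in A}$. Stationarity gives $\boldsymbol\beta_A=\mathbf G_{AA}^{-1}(\mathbf c_A-S\mathbf d)$, and hence

$$
S=1-\mathbf c_A^T\mathbf G_{AA}^{-1}\mathbf c_A+S^2\,\mathbf d^T\mathbf G_{AA}^{-1}\mathbf d .
$$

This quadratic equation has at most two solutions. □

*Proof of Theorem 2.* For $p=2$ there is one block, and the sequence is constant after one step. Let $p=3$. The two entries of each column are updated alternately. Call an update *fresh* if the other entry of that column is zero.

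*Case 1: Some column $j$ has finitely many fresh updates.* Eventually both its entries are always nonzero. Node $j$ is then a sink, so the block not containing $j$ faces the same problem at every visit and becomes constant.

In a limit trajectory, each value of column $j$ follows an update of one entry and precedes an update of the other. By Lemma 2, it is stationary, so column $j$ has finitely many limit points.

All late updates in this column satisfy (4), whose right side is continuous. If an entry is nonzero before a step of a limit trajectory, it also satisfies (4), by Lemma 2(i). It is therefore nonzero, and so unchanged, after that step. Thus every change of column $j$ in a limit trajectory enlarges its support.

If there were two or more limit points, the transitions between their neighborhoods that occur infinitely often would contain a directed cycle. The support cannot grow at every step of a cycle. Hence column $j$ converges.

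*Case 2: Every column has infinitely many fresh updates.* Define the *age* of a column as the number of steps since its last fresh update. If its age at time $t$ is at least 5, both its entries were nonzero at time $t-3$. A DAG on three nodes has at most one node with two parents, so at most one column has age at least 5. When that column is next refreshed, all ages are at most 5. Hence all ages are at most 5 infinitely often.

By Lemma 1(i), a column has at most three possible values after a fresh update. Each further update has at most two possible outcomes, given the preceding value. Only finitely many matrices can therefore occur when all ages are at most 5. One of them recurs at the same position in the sweep, so the sequence is eventually periodic, and $V$ is constant on the period.

At a step that leaves $V$ unchanged, the old block is itself a minimizer. By Lemma 1(i), the block can change only by moving to an option that the tie rule strictly prefers. This cannot happen in a periodic sequence. The sequence is thus eventually constant. □

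*Proof of Theorem 3.* We first show that every limit trajectory is constant. Suppose that $\beta_{lj}$ changes at step 1, and that another entry $\beta_{kj}$ is nonzero at that time. Let $u<1<u+K$ be consecutive visits to block $\{k,j\}$. Every other block is visited exactly once between them.

List the successive values of column $j$ in $\mathbf C^u,\dots,\mathbf C^{u+K-1}$, omitting repetitions. By Lemma 2(i), they form a switching chain. In particular, coordinate $k$ is balanced just after its first visit and just before its second. This contradicts (C1).

Hence any entry that changes belongs to an otherwise zero column. The step then adds, deletes, or reverses a viable edge, and changes $V$ by $\pm\Gamma_{ij}$ or $\pm(\Gamma_{ij}-\Gamma_{ji})$. Since $V$ is constant on the limit trajectory, this contradicts (C2).

It follows that $\mathbf B^{t+1}-\mathbf B^t\to\mathbf 0$, and that every limit point has stationary columns. A bounded sequence with vanishing increments has a connected set of limit points. This set is finite by Lemma 2(ii), so $\mathbf B^t$ converges to some $\mathbf B^*$.

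Suppose that $\beta^*_{ij}=0$ but $\beta^t_{ij}\ne0$ infinitely often. Then (3) holds after infinitely many updates of this entry, which gives $|m_i|=\theta_iS$ in the limit. This contradicts (C3). Thus the graph eventually equals that of $\mathbf B^*$. The feasible set of each block is then fixed, and passing to the limit shows that $\mathbf B^*$ is a blockwise minimizer.

For the rate, we use a standard error bound argument (cf. Luo and Tseng 1993). Regard $V$ as a smooth function of the nonzero entries near $\mathbf B^*$. Its Hessian at $\mathbf B^*$ is nonsingular by (C3), and has positive diagonal by Lemma 1(i). Each partial derivative vanishes at some point of every sweep. For large $t$ and suitable constants,

$$
\begin{aligned}
V(\mathbf B^{t+K})-V^*&\le C_1\|\mathbf B^{t+K}-\mathbf B^*\|^2\le C_2\|\nabla V(\mathbf B^{t+K})\|^2\\
&\le C_3\|\mathbf B^{t+K}-\mathbf B^t\|^2\le C_4\{V(\mathbf B^t)-V(\mathbf B^{t+K})\}.
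\end{aligned}
$$

The gap $V-V^*$ therefore contracts by a factor of at most $C_4/(1+C_4)$ per sweep. The same display gives geometric convergence of $\mathbf B^t$. □

*Proof of Theorem 4.* A switching chain has one of finitely many types, specified by its supports, its signs, and the positions at which coordinates are balanced. Fix a type, and let $\nu$ be the number of coordinates that are nonzero somewhere in the chain. Each takes exactly one nonzero value $x_i$, so the chain is described by a vector $\mathbf x$ in an open orthant of $\mathbb R^\nu$. It satisfies $\nu+1$ equations of the form (3): two for $k$, and one for each of the other $\nu-1$ coordinates.

Our treatment of (C3) follows the familiar use of Sard's theorem in optimization (Spingarn and Rockafellar 1979).

*Part (a).* The equations express the $\nu$ penalties $\theta_i$ as smooth functions of $\mathbf x$. They also require

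$$
\frac{m_k(\boldsymbol\beta^0)}{S(\boldsymbol\beta^0)}=\frac{m_k(\boldsymbol\beta^L)}{S(\boldsymbol\beta^L)} .
$$

This rational equation is not an identity. The variable $x_{l_1}$ appears on exactly one side, which tends to zero as $|x_{l_1}|\to\infty$. The other side is nonzero for suitable $x_k$. The solutions thus form a null set in $\mathbb R^\nu$, and so does their image in the $\nu$ penalties. This gives (C1).

If an edge is viable at some $\theta_{ij}$, its gain is strictly larger at every smaller penalty. It can therefore be viable with a prescribed gain for at most one value of $\theta_{ij}$. Since $\Gamma_{ji}$ does not depend on $\theta_{ij}$, Fubini's theorem gives (C2).

For a fixed support $A$ and signs, stationarity says that $-\nabla_A\frac12\log S=(\theta_i\operatorname{sgn}\beta_i)_{i\in A}$. By Sard's theorem, for almost all penalties the Hessian is nonsingular at every solution. The finitely many solutions do not depend on $\theta_i$ for $i\notin A$, so $|m_i|=\theta_iS$ excludes only finitely many values of that penalty. This gives (C3).

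*Part (b), conditions (C1) and (C3).* Null sets of data may be computed under independent standard normal entries. Since $n_{-j}\ge p+1$, the off-diagonal entries of $\mathbf R^{(j)}$ then have a joint density. It suffices to exclude a null set of these entries.

For fixed $\mathbf x$, the $\nu+1$ chain equations are affine in these entries. We show that they always have rank $\nu+1$. The solutions $(\mathbf x,\mathbf R^{(j)})$ then form a manifold of dimension $\nu+K-(\nu+1)=K-1$, whose projection to the $K$ correlations is null.

Introduce an indeterminate $Z_0$ for node $j$ and indeterminates $Z_i$ for the other nodes. Put

$$
Y_s=Z_0-\sum_i\beta_i^sZ_i,\qquad d_i=\theta_i\operatorname{sgn}(x_i).
$$

The balance equation for $i$ at $\boldsymbol\beta^s$ is obtained from the quadratic form $Z_iY_s-d_iY_s^2$ by replacing each monomial with the corresponding correlation. We must show that no nontrivial combination of our $\nu+1$ forms is a combination of the squares $Z_0^2,Z_i^2$.

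Let $P$ be the set of coordinates that are nonzero throughout. Since $Y_s-Y_{s-1}$ is a nonzero multiple of $Z_{l_s}$, the forms $Y_0,\dots,Y_L$ and $Z_i$, $i\in P$, are a basis for the span of the indeterminates involved. In this basis,

$$
Z_0=\sum_{i\in P}x_iZ_i+Y_0+\sum_{s\in E}(Y_s-Y_{s-1}), \tag{A.5}
$$

where $E$ is the set of steps at which a coordinate becomes zero.

For $l=l_s$, let $Y^+$ be the one of $Y_{s-1},Y_s$ in which coordinate $l$ is nonzero, and let $Y^-=Y^++x_lZ_l$ be the other. Then

$$
2x_l\{Z_lY^+-d_l(Y^+)^2\}=(Y^-)^2-(1+2\theta_l|x_l|)(Y^+)^2-x_l^2Z_l^2 .
$$

Modulo the squares $Z_i^2$, we may therefore replace the form for $l_s$ by a combination $Q_s$ of $Y_{s-1}^2$ and $Y_s^2$ in which both coefficients are nonzero. A dependence would read

$$
\begin{aligned}
&\sum_{s=1}^L\alpha_sQ_s+\sum_{i\in P\setminus\{k\}}\pi_i\big(Z_iY_{s(i)}-d_iY_{s(i)}^2\big)+\pi\big(Z_kY_0-d_kY_0^2\big)+\pi'\big(Z_kY_L-d_kY_L^2\big)\\
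&\qquad=\zeta_0Z_0^2+\sum_{i\in P}\zeta_iZ_i^2+\sum_{s=1}^L\zeta_s'(Y_s-Y_{s-1})^2 ,
\end{aligned}
$$

where $s(i)$ is the position at which $i$ is balanced. We compare coefficients in the basis above.

*Case 1: $\zeta_0=0$.* The monomials $Z_iY_s$ give $\pi_i=\pi=\pi'=0$. The monomials $Y_{s-1}Y_s$ give $\zeta'_s=0$. Then $Y_0^2,Y_1^2,\dots$ successively give $\alpha_1=\dots=\alpha_L=0$. The combination is trivial.

*Case 2: $\zeta_0\ne0$.* The left side contains no $Z_iZ_k$ with $i\in P\setminus\{k\}$, so (A.5) forces $P=\{k\}$. It contains no $Z_kY_s$ with $0<s<L$, so $E$ is empty or contains every step. Reversing the chain if necessary, we may take $E$ empty. Then $Z_0=x_kZ_k+Y_0$.

The monomials $Z_kY_L$ and $Y_{s-1}Y_s$ give $\pi'=0$ and $\zeta'_s=0$. Next, $Y_L^2,\dots,Y_1^2$ give $\alpha_L=\dots=\alpha_1=0$. Finally, $Z_kY_0$ and $Y_0^2$ give $\pi=2\zeta_0x_k$ and $-\pi d_k=\zeta_0$. Hence $\zeta_0(1+2\theta_k|x_k|)=0$, a contradiction. This proves the rank claim, and (C1) follows.

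For (C3), fix a support $A$ and signs. The stationarity equations $\mathbf m_A-S\mathbf d=\mathbf 0$ have derivative $\mathbf I+2\mathbf d\boldsymbol\beta_A^T$ with respect to $\mathbf c_A$. Its determinant is $1+2\sum_i\theta_i|\beta_i|>0$, so the solutions $(\boldsymbol\beta_A,\mathbf R^{(j)})$ form a manifold of dimension $K$.

Apply Sard's theorem to the projection of this manifold onto $\mathbf R^{(j)}$. For almost every $\mathbf R^{(j)}$, the Jacobian of the equations in $\boldsymbol\beta_A$ is nonsingular at every solution. At a solution, this Jacobian equals $-S$ times the Hessian of $\frac12\log S$. For $i\notin A$, the finitely many solutions do not depend on $c_i$, so $|m_i|=\theta_iS$ excludes finitely many values of $c_i$.

*Part (c), conditions (C1) and (C3).* Fix the set $U$ of untruncated weights in a column, and set its other weights to $M^\gamma$. The set of $(\mathbf R^{(j)},\boldsymbol\theta_U)$ at which (C1) or (C3) fails is semialgebraic, by the Tarski–Seidenberg theorem. It is null by the preceding argument and Fubini's theorem. It therefore lies in the zero set of a nonzero polynomial.

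The substitution $\mathbf c=\mathbf G\hat{\boldsymbol\beta}$ is a smooth change of coordinates, and gives a nonzero polynomial in $(\mathbf G,\hat{\boldsymbol\beta},\boldsymbol\theta_U)$. Now substitute $\theta_i=\lambda|\hat\beta_i|^{-\gamma}/n_{-j}$ for $i\in U$. Because $\gamma$ is irrational, distinct monomials give distinct products of real powers. On each open orthant of $\hat{\boldsymbol\beta}$, the result is an analytic function that is not identically zero. Its zero set is null.

*Parts (b) and (c), condition (C2).* For an edge $i\to j$, we can vary $c_i$ while holding the weights of column $j$ fixed. This is immediate in (b). In (c), hold $\hat{\boldsymbol\beta}$ fixed and vary $G_{il}$ for some $l\neq i,j$, noting that $\hat\beta_l\ne0$ almost everywhere.

If the edge is viable at $c_i$, its gain is strictly larger at every larger $|c_i|$. Viability with zero gain therefore occurs only on a null set.

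Where $\Gamma_{ij}>0$, Lemma 1(i) shows that the gain is smooth in $(c_i,\theta_{ij})$, with $\partial\Gamma_{ij}/\partial c_i=n_{-j}x^*/S\neq0$. Outside a null set, it is thus a smooth function of the centered Gram matrix of the rows used for node $j$, with a nonzero symmetric gradient $\boldsymbol\Delta$.

Choose a row $\mathbf y$ of $\mathbf X^i$, and let $\bar{\mathbf y}$ be the mean of the rows used for node $j$. The gradient of $\Gamma_{ij}$ with respect to $\mathbf y$ is $2\boldsymbol\Delta(\mathbf y-\bar{\mathbf y})$. Under independent normal entries, and conditionally on the centered Gram matrix, $\mathbf y-\bar{\mathbf y}$ has a nondegenerate elliptical distribution with no atom at zero. It therefore avoids the kernel of $\boldsymbol\Delta$ almost surely.

The row $\mathbf y$ is not used for node $i$, so it does not affect $\Gamma_{ji}$. By the implicit function theorem and Fubini's theorem, the event $\Gamma_{ij}=\Gamma_{ji}>0$ is null. □

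## REFERENCES

Aragam, B., and Zhou, Q. (2015), "Concave Penalized Estimation of Sparse Gaussian Bayesian Networks," *Journal of Machine Learning Research*, 16, 2273–2328.

Attouch, H., Bolte, J., and Svaiter, B. F. (2013), "Convergence of Descent Methods for Semi-Algebraic and Tame Problems: Proximal Algorithms, Forward–Backward Splitting, and Regularized Gauss–Seidel Methods," *Mathematical Programming*, 137, 91–129.

Fu, F., and Zhou, Q. (2013), "Learning Sparse Causal Gaussian Networks With Experimental Intervention: Regularization and Coordinate Descent," *Journal of the American Statistical Association*, 108, 288–300.

Gu, J., Fu, F., and Zhou, Q. (2019), "Penalized Estimation of Directed Acyclic Graphs From Discrete Data," *Statistics and Computing*, 29, 161–176.

Luo, Z.-Q., and Tseng, P. (1993), "Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach," *Annals of Operations Research*, 46, 157–178.

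Powell, M. J. D. (1973), "On Search Directions for Minimization Algorithms," *Mathematical Programming*, 4, 193–201.

Spingarn, J. E., and Rockafellar, R. T. (1979), "The Generic Nature of Optimality Conditions in Nonlinear Programming," *Mathematics of Operations Research*, 4, 425–430.

Tseng, P. (2001), "Convergence of a Block Coordinate Descent Method for Nondifferentiable Minimization," *Journal of Optimization Theory and Applications*, 109, 475–494.

Xu, T., Küçükyavuz, S., Shojaie, A., and Taeb, A. (2024), "An Asymptotically Optimal Coordinate Descent Algorithm for Learning Bayesian Networks From Gaussian Models," arXiv:2408.11977.
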